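# An Asplund Space in Which a Nonsmooth Constraint Qualification Can Fail on an Arbitrary Set

Claude

*Autonomous unpublished manuscript*

**Abstract** Asadi and Soleimani-damaneh proved that, in Asplund spaces, the linear independence constraint qualification for Mordukhovich's subdifferential implies Cottle's qualification, provided that a certain convex hull is weak\* closed. We examine what remains without this proviso. A Lipschitz function $g$ determines three nested sets: its Mordukhovich stationary points, the points $z$ where the first qualification fails for the constraint $g(x)\le g(z)$, and the points where the second fails. In every infinite-dimensional weakly compactly generated Asplund space, the triples that occur are exactly the nested triples of type (closed, $F_\sigma$, closed). We then construct an Asplund space of density continuum in which every nested triple with closed third member occurs. In particular, every subset of this space is the stationary set of a Lipschitz function. On the product of this space with $\mathbb R$, the subdifferential of a Lipschitz function need not be a norm Borel set.

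**Keywords** Mordukhovich's subdifferential · Constraint qualification · Stationary set · Asplund space · Almost disjoint family

**Mathematics Subject Classifications (2020)** 49J52 · 46B26 · 90C48

## 1 Introduction

Theorems of the alternative turn dual constraint qualification (CQ) conditions into primal ones. In infinite dimensions they require a closedness assumption. Asadi and Soleimani-damaneh [1] used such a theorem to show that their linear independence condition (LIMCQ) implies their Cottle condition (CMCQ) when the convex hull of the active Mordukhovich subdifferentials is weak\* closed [1, Theorem 9(v)]. The assumption is automatic in finite dimensions. Without it, one might still hope that the implication holds at most points, or that (LIMCQ), like (CMCQ), persists at nearby points. We show that in infinite dimensions it can fail at every point, and we determine the possible failure sets in two opposite settings.

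One constraint is enough for this purpose. For a Lipschitz function $g$ on an Asplund space $Z$, put

$$\Sigma_0(g)=\{z:0\in\partial_Mg(z)\},\qquad \Sigma_1(g)=\{z:0\in\operatorname{conv}\partial_Mg(z)\},\qquad \Sigma_2(g)=\{z:0\in\partial_Cg(z)\},$$

where $\partial_M$ is Mordukhovich's subdifferential and $\partial_C$ is Clarke's generalized gradient. For the constraint $g(x)\le g(z)$, (LIMCQ) fails at $z$ exactly when $z\in\Sigma_1(g)$, and (CMCQ) fails exactly when $z\in\Sigma_2(g)$. The three sets increase, and the last is closed.

Our main result, Theorem 12, gives an Asplund space in which *these are the only restrictions*. It needs no additional set-theoretic axioms. In infinite-dimensional weakly compactly generated (WCG) Asplund spaces there are exactly two more restrictions: $\Sigma_0(g)$ is closed and $\Sigma_1(g)$ is $F_\sigma$ (Theorem 10).

The closest earlier work is that of Borwein and Fitzpatrick [3]; see also [13, Section 3.2.3]. They showed that sequential and topological limits of bounded families of subgradients agree in WCG spaces. They also gave a Lipschitz function on $C[0,\omega_1]$ whose subdifferential is not weak\* closed. That defect is visible only to nets: countable bounded sets in $C[0,\omega_1]^*$ have metrizable weak\* closures, so $\Sigma_0(g)$ is still closed there. Failure of norm closedness is known for normal cones in Hilbert space [4], where it depends on unboundedness. Theorem 13 below shows that, on a suitable Asplund space, the subdifferential of a *Lipschitz* function can meet a line in any bounded set, chosen independently at each point.

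Our tool is a theorem that prescribes nonconvex subdifferentials at all points of an Asplund space. Earlier prescription results include the Baire category constructions of large convex subdifferentials in [5, 6], and Henrion's realization of all compact topological types at one point in finite dimensions [11]. Daniilidis, Deville and Tapia-García [8] constructed a differentiable function on $\mathbb R^n$ whose limiting subdifferential takes as values all compact connected sets with nonempty interior. We borrow two ideas. Moving a gradient along a chain of nested bumps is familiar from work on ranges of derivatives, such as [2]. Building spaces from almost disjoint families goes back to Mrówka [14] and, for Banach spaces, to Johnson and Lindenstrauss [12].

Section 2 collects notation and known results. Section 3 constructs functions with prescribed subdifferentials, and Section 4 applies them to the CQ conditions.

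## 2 Preliminaries

Throughout, $Z\ne\{0\}$ is a real Asplund space, $\mathbb N=\{1,2,\dots\}$, and $\mathfrak c$ is the cardinality of $\mathbb R$. Open and closed balls are written $B(x,r)$ and $B[x,r]$. Topological terms refer to the norm unless the weak\* topology is named. Elements of $Z^*$ are also regarded as functions on $Z$.

A multifunction $\Phi:Z\rightrightarrows Z^*$ may have empty values. It is *bounded* if its range is bounded. Its sequential outer limit is

$$\overline\Phi(z)=\{a\in Z^*:\ \exists\, z_k\to z,\ \exists\, a_k\in\Phi(z_k)\text{ with }a_k\xrightarrow{w^*}a\},$$

where $z_k=z$ is allowed. Two multifunctions whose graphs have the same norm closure have the same outer limit.

The Fréchet subdifferential of $g:Z\to\mathbb R$ is

$$\widehat\partial g(z)=\Big\{\xi\in Z^*:\ \liminf_{x\to z}\frac{g(x)-g(z)-\langle\xi,x-z\rangle}{\|x-z\|}\ge0\Big\}.$$

It lies in $B[0,M]$ when $g$ is $M$-Lipschitz. The definition also gives

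$$g\le f\ \text{ and }\ g(z)=f(z)\quad\Longrightarrow\quad\widehat\partial g(z)\subseteq\widehat\partial f(z).\tag{1}$$

We use the following known results.

**Theorem 1** [9, 10, 13]

(i) *Bounded sequences in $Z^*$ have weak\* convergent subsequences, and $\operatorname{dens}Z^*=\operatorname{dens}Z$.*

(ii) *If $g:Z\to\mathbb R$ is locally Lipschitz, then $\partial_Mg$ is the sequential outer limit of $\widehat\partial g$. Its values are nonempty, and $\partial_Cg(z)=\operatorname{cl}^*\operatorname{conv}\partial_Mg(z)$.*

**Theorem 2** [3], [13, Lemma 3.58] *Let $Z$ be WCG, and let $A_1\supseteq A_2\supseteq\cdots$ be bounded subsets of $Z^*$. Every point of $\bigcap_n\operatorname{cl}^*A_n$ is the weak\* limit of a sequence $(a_n)$ with $a_n\in A_n$.*

We also use that every nonempty open subset of $Z$ contains $\operatorname{dens}Z$ pairwise disjoint nonempty open sets. This is clear in finite dimensions, and otherwise follows from Riesz's lemma by transfinite induction.

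The next lemma records a closedness property that holds in every Asplund space.

**Lemma 3** *Let $g$ be locally Lipschitz, $d\in Z$, $z_k\to z$ and $\zeta_k\in\partial_Mg(z_k)$. If $\langle\zeta_k,d\rangle\to\lambda$, then $\langle\zeta,d\rangle=\lambda$ for some $\zeta\in\partial_Mg(z)$.*

*Proof* Choose $x_k\in B(z_k,1/k)$ and $\xi_k\in\widehat\partial g(x_k)$ with $|\langle\xi_k-\zeta_k,d\rangle|<1/k$. The sequence $(\xi_k)$ is bounded. Let $\zeta$ be the weak\* limit of a subsequence. □

**Definition 1** A continuous function on $Z$ is *densely affine* if every nonempty open set contains a ball on which the function is affine.

The maximum and the minimum of two such functions are densely affine. Indeed, on a ball where both are affine, their difference either vanishes or has constant sign on a smaller ball.

## 3 Functions with Prescribed Subdifferentials

We begin with a densely affine substitute for the norm. The proof is the usual Šmulyan argument.

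**Lemma 4** *There is a densely affine $1$-Lipschitz function $p$ on $Z$ with $\|x\|/2\le p(x)\le\|x\|$.*

*Proof* Let $A$ be a maximal subset of the dual unit ball with mutual distances at least $1/2$, and put $p(x)=\sup_{a\in A}\langle a,x\rangle$. This function is convex and $1$-Lipschitz, and maximality gives the lower estimate. Since $Z$ is Asplund, $p$ is Fréchet differentiable on a dense set.

At a point $x$ of that set, choose $t>0$ such that $p(x+v)+p(x-v)-2p(x)\le t/8$ whenever $\|v\|=t$. If $a,a'\in A$ both exceed $p(x)-t/16$ at $x$, then

$$\langle a-a',v\rangle\le p(x+v)+p(x-v)-2p(x)+t/8\le t/4\qquad(\|v\|=t),$$

so $a=a'$. Thus exactly one $a\in A$ exceeds $p(x)-t/16$ at $x$. It satisfies $\langle a,x\rangle=p(x)$, and $p=a$ on $B(x,t/32)$. □

The next lemma replaces one slope by another while keeping all Fréchet subgradients in a given connected set.

**Lemma 5** *Let $U\subseteq B[0,M]$ be an open connected subset of $Z^*$, and let $a,a'\in U$. There is a densely affine $M$-Lipschitz function $\varphi$ on $Z$ such that*

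(i) *$\varphi\le a$, with equality outside $B(0,1)$;*

(ii) *$\varphi-a'$ is constant near $0$;*

(iii) *$\widehat\partial\varphi(x)\subseteq U$ for every $x\in Z$.*

*Proof* Suppose first that $a'\in B[a,\rho]\subseteq U$ for some $\rho>0$. Put

$$\varphi(x)=\langle a,x\rangle+\min\Big\{0,\ \max\Big\{\rho\big(p(x)-\tfrac12\big),\ \langle a'-a,x\rangle-\tfrac\rho4\Big\}\Big\}.$$

This function is densely affine. Property (i) holds because $p\ge1/2$ outside $B(0,1)$. Near $0$ we have $\varphi=a'-\rho/4$, which gives (ii). Since $\varphi-a$ is $\rho$-Lipschitz, (iii) holds, and the Lipschitz constant of $\varphi$ is at most $\|a\|+\rho\le M$.

Next, suppose that $\varphi$ works for $(a,a')$ and $\psi$ works for $(a',a'')$. Choose $s\in(0,1/2)$ and $\gamma\in\mathbb R$ with $\varphi=a'+\gamma$ on $B(0,2s)$. The function

$$x\mapsto\varphi(x)+s(\psi-a')(x/s)$$

is at most $\varphi$. It equals $\varphi$ outside $B(0,s)$, and equals $\gamma+s\psi(x/s)$ on $B(0,2s)$. Hence it works for $(a,a'')$.

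Finally, any two points of $U$ are joined by a polygonal path at positive distance from $Z^*\setminus U$. Subdivide the path finely and apply the two preceding steps. □

**Theorem 6** *Let $\Omega:Z\rightrightarrows Z^*$ have open graph and connected values. Suppose that there are $b\in Z^*$ and $M>0$ with $b\in\Omega(x)\subseteq B[0,M]$ for all $x$. Let $N\subseteq Z$ be closed and nowhere dense. Then there is an $M$-Lipschitz function $g$ such that $g=b$ on $N$ and*

$$\partial_Mg(z)=\overline\Omega(z)\qquad\text{for every }z\in Z.$$

*Proof* We construct a decreasing sequence of densely affine $M$-Lipschitz functions $g_n$ and an increasing sequence of closed nowhere dense sets $N_n$. With $d_n=\min\{1,\operatorname{dist}(\cdot,N_n)\}$, they will satisfy

$$\widehat\partial g_n(x)\subseteq\Omega(x)\quad(x\in Z,\ n\ge0),\qquad 0\le g_{n-1}-g_n\le2^{-n}d_{n-1}^2\quad(n\ge1).\tag{2}$$

Start with $g_0=b$ and $N_0=N\cup\{0\}$. Fix a dense set $Q\subseteq Z^*$ of cardinality $\operatorname{dens}Z$.

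*Step 1: the modifications at stage $n$.* Let $P_n$ be a maximal subset of $Z$ with mutual distances at least $1/n$. Choose pairwise disjoint nonempty open sets

$$O_{q,\zeta}\subseteq B(q,1/(2n)),\qquad(q,\zeta)\in P_n\times Q.$$

For each pair $(q,\zeta)$, choose a ball $B(y,2r)\subseteq O_{q,\zeta}\setminus N_{n-1}$ on which $g_{n-1}$ is affine, with derivative $a$. Then $r\le1/n$, and $a\in\Omega(x)$ throughout this ball.

Discard the pair if $\zeta\notin\Omega(y)$. Otherwise, join $a$ to $\zeta$ by a polygonal path $\pi\subseteq\Omega(y)$. Since $\pi$ is compact and the graph of $\Omega$ is open, there is $\varepsilon>0$ such that

$$U:=\pi+B(0,\varepsilon)\subseteq\Omega(x)\qquad\text{for all }x\in B(y,\varepsilon).$$

Take $\varphi$ from Lemma 5 for $U$ and the pair $(a,\zeta)$. Choose $s>0$ with

$$s\le\min\{\varepsilon,r/n\},\qquad 2Ms\le2^{-n}r^2,$$

and put $h(x)=s(\varphi-a)((x-y)/s)$.

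The function $h$ is nonpositive, is $2M$-Lipschitz, and vanishes outside $B(y,s)$. Hence $|h|\le2Ms$. Since $d_{n-1}\ge r$ on $B(y,s)$, we also have $|h|\le2^{-n}d_{n-1}^2$ on $Z$. On $B(y,2r)$, the function $g_{n-1}+h$ differs from $s\varphi((\cdot-y)/s)$ by a constant. It is therefore $M$-Lipschitz near every point of $Z$, and hence on $Z$.

*Step 2: the induction.* Let $g_n$ be $g_{n-1}$ plus the sum of the functions $h$ over all retained pairs. The balls $B(y,s)$ are disjoint, so $g_n$ is the infimum of $g_{n-1}$ and the functions $g_{n-1}+h$. Thus $g_n$ is $M$-Lipschitz and satisfies the second part of (2). It is densely affine, because an open set either meets one of these balls or is a set on which $g_n=g_{n-1}$.

If $x\in B(y,s)$, then $\widehat\partial g_n(x)\subseteq U\subseteq\Omega(x)$. If $x$ lies in none of the balls, (1) gives $\widehat\partial g_n(x)\subseteq\widehat\partial g_{n-1}(x)\subseteq\Omega(x)$. This proves (2).

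Let $N_n$ be the closure of the union of $N_{n-1}$ and the set of retained centers $y$. These centers form a relatively discrete set, and $Z$ has no isolated points. Hence $N_n$ is nowhere dense, and the induction is complete.

The functions $g_n$ converge uniformly to an $M$-Lipschitz function $g$, and

$$0\le g_n-g\le d_n^2\qquad(n\ge0).\tag{3}$$

In particular, $g=b$ on $N$.

*Step 3: the graph of $\Omega$ lies in the closure of the graph of $\widehat\partial g$.* Let $y$ be the center belonging to a pair $(q,\zeta)$ retained at stage $n$. Near $y$, the function $g_n$ is affine with derivative $\zeta$. By (3), $|g(x)-g_n(x)|\le\|x-y\|^2$. Thus $\zeta$ is the Fréchet derivative of $g$ at $y$.

Now let $x\in Z$ and $\zeta\in Q\cap\Omega(x)$. For large $n$, we have $\zeta\in\Omega(y)$ for all $y\in B(x,2/n)$. Choose $q\in P_n$ with $\|q-x\|<1/n$. The center belonging to $(q,\zeta)$ lies in $B(x,2/n)$, so this pair is retained. Since $Q\cap\Omega(x)$ is dense in $\Omega(x)$, the assertion follows.

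*Step 4: $\widehat\partial g(z)\subseteq\operatorname{cl}\Omega(z)$ for every $z$.* Let $\xi\in\widehat\partial g(z)$. If $g(z)=g_n(z)$ for some $n$, then $\xi\in\Omega(z)$ by (1) and (2).

Otherwise, for infinitely many $n$, the point $z$ lies in a ball $B(y_n,s_n)$ used at stage $n$. Let $r_n$ and $a_n$ be the associated radius and old derivative. Then $a_n\in\Omega(z)$. As $y_n\in N_n$, (3) gives

$$g_{n-1}(z)-g(z)\le2Ms_n+s_n^2\le(2M+1)r_n/n.$$

For $\|v\|=1$, both $z$ and $z+r_nv$ lie in $B(y_n,2r_n)$, where $g_{n-1}$ is affine. Since $g\le g_{n-1}$,

$$\frac{g(z+r_nv)-g(z)}{r_n}\le\langle a_n,v\rangle+\frac{2M+1}{n}.$$

Because $r_n\to0$, the left side is at least $\langle\xi,v\rangle-o(1)$, uniformly in $v$. Therefore $\|\xi-a_n\|\to0$ along these indices, and $\xi\in\operatorname{cl}\Omega(z)$.

By Steps 3 and 4, the graphs of $\Omega$ and $\widehat\partial g$ have the same norm closure. Theorem 1(ii) completes the proof. □

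We use Theorem 6 through the following two consequences.

**Corollary 7** *Let $K=B[b,\rho]\subseteq Z^*$ with $b\ne0$ and $\rho>0$. Let $\Phi:Z\rightrightarrows Z^*$ be such that $\{z:a\in\Phi(z)\}$ is open for every $a\in Z^*$. If $K$ and the range of $\Phi$ lie in $B[0,M]$, then there is an $M$-Lipschitz function $g$, vanishing on $\ker b$, such that for every $z$*

$$\partial_Mg(z)=K\cup\{(1-t)\beta+ta:\ \beta\in K,\ a\in\overline\Phi(z),\ 0\le t\le1\}.\tag{4}$$

*Proof* Put

$$\Omega(z)=B(b,\rho)\cup\{(1-t)\beta+ta:\ \beta\in B(b,\rho),\ a\in\Phi(z),\ 0\le t<1\}.$$

The graph of $\Omega$ is a union of products of open sets. Each value is a union of convex sets containing $b$, and so is connected. Theorem 6 therefore applies with $N=\ker b$.

By Theorem 1(i), we may pass to subsequences along which $t$, $\beta$ and $a$ converge separately, the last two weak\*. This shows that $\overline\Omega(z)$ is contained in the right side of (4). For the reverse inclusion, approximate $\beta\in K$ in norm from $B(b,\rho)$, approximate $t$ from $[0,1)$, and use the definition of $\overline\Phi(z)$. □

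**Theorem 8** *Let $u\in Z$ and $b\in Z^*$ satisfy $\langle b,u\rangle=1$, and put $H=\{\zeta\in Z^*:\langle\zeta,u\rangle=0\}$. For every bounded $\Phi:Z\rightrightarrows Z^*$ there is a Lipschitz function $g$, vanishing on $\ker b$, such that for every $z$*

$$\partial_Mg(z)\subseteq\{\zeta:\langle\zeta,u\rangle\ge0\}\qquad\text{and}\qquad\partial_Mg(z)\cap H=\overline\Phi(z)\cap H.$$

*Proof* Apply Corollary 7 with $\rho=1/(2\|u\|)$ to

$$\Theta(z)=\{a+2b/n:\ n\in\mathbb N,\ x\in B(z,1/n),\ a\in\Phi(x),\ |\langle a,u\rangle|<1/n\}.$$

Every element of $K$ has value at least $1/2$ at $u$, and each listed element $a+2b/n$ has value greater than $1/n$. By (4), the first assertion holds and $\partial_Mg(z)\cap H=\overline\Theta(z)\cap H$.

Suppose that $z_k\to z$ and that elements $a_k+2b/n_k\in\Theta(z_k)$, written as above, converge weak\* to $a\in H$. Evaluation at $u$ forces $n_k\to\infty$. Hence $a\in\overline\Phi(z)$.

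Conversely, let $x_k\to z$, $a_k\in\Phi(x_k)$ and $a_k\xrightarrow{w^*}a\in H$. After passing to a subsequence, $\|x_k-z\|<1/k$ and $|\langle a_k,u\rangle|<1/k$. Then $a_k+2b/k\in\Theta(z)$, so $a\in\overline\Theta(z)$. □

## 4 Failure Sets of Constraint Qualification Conditions

For a Lipschitz function $g$ and a point $z\in Z$, consider the problem

$$\min\{f(x):\ x\in Z,\ g(x)-g(z)\le0\}.\tag{$P_z$}$$

The objective plays no role in what follows. As in [1], put

$$G_z^M=\{d:\langle\zeta,d\rangle<0\ \ \forall\zeta\in\partial_Mg(z)\},\qquad G_z^{M'}=\{d:\langle\zeta,d\rangle\le0\ \ \forall\zeta\in\partial_Mg(z)\}.$$

For $(P_z)$ at $z$, the two conditions of [1] read:

**(LIMCQ)** $0\notin\operatorname{conv}\partial_Mg(z)$;

**(CMCQ)** $\operatorname{cl}G_z^M=G_z^{M'}$.

Thus (LIMCQ) fails exactly on $\Sigma_1(g)$. The next lemma identifies the other failure set.

**Lemma 9** *The following are equivalent: (CMCQ) holds at $z$; $G_z^M\ne\emptyset$; $z\notin\Sigma_2(g)$. Moreover, $\Sigma_0(g)\subseteq\Sigma_1(g)\subseteq\Sigma_2(g)$, and $\Sigma_2(g)$ is closed.*

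*Proof* The first equivalence is implicit in [1]. The cone $G_z^{M'}$ is closed and contains $0$ and $G_z^M$. If $\bar d\in G_z^M$, then every $d\in G_z^{M'}$ is the limit of $d+\bar d/k\in G_z^M$.

By Lemma 3 with $z_k=z$, the supremum of $\langle\cdot,d\rangle$ over $\partial_Mg(z)$ is attained. Hence $d\in G_z^M$ if and only if this supremum is negative. Separation and Theorem 1(ii) give the second equivalence. The inclusions follow from Theorem 1(ii), and $\Sigma_2(g)$ is closed because $\partial_Cg$ has closed graph [7]. □

We first settle the WCG case, which includes all infinite-dimensional reflexive spaces and all infinite-dimensional separable Asplund spaces.

**Theorem 10** *Let $Z$ be infinite-dimensional, and let $E_0\subseteq E_1\subseteq E_2\subseteq Z$. If $E_0$ and $E_2$ are closed and $E_1$ is $F_\sigma$, then there is a Lipschitz function $g$ with $\Sigma_j(g)=E_j$ for $j=0,1,2$. If $Z$ is WCG, these conditions are also necessary.*

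*Proof* Write $E_1=\bigcup_nF_n$ with each $F_n$ closed. Fix $u,b,H$ as in Theorem 8, and choose a basic sequence $(a_k)$ in $H$ with $\|a_k\|\to0$. Put

$$A=\{0\}\cup\{a_k:k\in\mathbb N\},\qquad c_n=\sum_{k=1}^n2^{-k}a_k,\qquad c=\sum_{k=1}^\infty2^{-k}a_k.$$

The set $A$ is norm compact. Uniqueness of basis expansions gives $c_n\in(\operatorname{conv}A)\setminus A$ and $c\notin\operatorname{conv}A$. Define $\Phi$ by

$$\operatorname{gph}\Phi=(E_0\times\{0\})\ \cup\ (E_2\times(A-c))\ \cup\ \bigcup_n\big(F_n\times(A-c_n)\big).$$

Since $F_n\subseteq E_2$ and $c_n\to c$, this graph is closed and the range of $\Phi$ is relatively norm compact. Hence $\overline\Phi=\Phi$. Also,

$$0\in\Phi(z)\iff z\in E_0,\qquad 0\in\operatorname{conv}\Phi(z)\iff z\in E_1.$$

Take $g$ from Theorem 8, so that $\partial_Mg(z)\cap H=\Phi(z)$. All subgradients of $g$ are nonnegative at $u$. A convex combination of them can therefore vanish only if all terms with positive weight lie in $H$. This gives $\Sigma_0(g)=E_0$ and $\Sigma_1(g)=E_1$.

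If $z\in E_2$, then every $a_k-c$ belongs to $\partial_Mg(z)$. The identity $\sum_k2^{-k}(a_k-c)=0$ then shows that $G_z^M=\emptyset$. If $z\notin E_2$, then $\partial_Mg(z)$ misses $H$, so $-u\in G_z^M$. By Lemma 9, $\Sigma_2(g)=E_2$.

For necessity, let $Z$ be WCG and let $g$ be Lipschitz. Suppose that $z_k\to z$, $\zeta_k\in\partial_Mg(z_k)$ and $\zeta_k\xrightarrow{w^*}\zeta$. Then $\zeta$ lies in the weak\* closure of each set $A_n=\bigcup_{x\in B(z,1/n)}\widehat\partial g(x)$. By Theorem 2, $\zeta\in\partial_Mg(z)$.

In particular, $\Sigma_0(g)$ is closed. With Theorem 1(i), the same property shows that, for each $m$, the points $z$ at which $0$ is a convex combination of $m$ elements of $\partial_Mg(z)$ form a closed set. The union of these sets is $\Sigma_1(g)$. Lemma 9 gives the remaining conditions. □

Take $E_0=E_1=\emptyset$ and $E_2=Z$. On every infinite-dimensional Asplund space we obtain a function for which (LIMCQ) holds at every point and (CMCQ) holds at none. So the closedness assumption in [1, Theorem 9(v)] cannot be dropped even in return for a conclusion at a single unspecified point.

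We now construct the space in which the extra restrictions of Theorem 10 disappear. Let $D=\mathbb R\times\mathbb N$, and call the sets $\{i\}\times\mathbb N$ *columns*. A *transversal* is a countably infinite subset of $D$ that meets each column in at most one point. By Zorn's lemma there is a maximal family $\mathcal A$ of transversals with pairwise finite intersections.

Let $L$ consist of $D$ together with one new point $p_A$ for each $A\in\mathcal A$. The points of $D$ are isolated. The basic neighborhoods of $p_A$ are the sets $\{p_A\}\cup(A\setminus F)$ with $F$ finite. Then $L$ is a locally compact Hausdorff space of cardinality $\mathfrak c$, and each set $\{p_A\}\cup A$ is compact and open. Put

$$Z_0=C_0(L)$$

with the supremum norm.

The one-point compactification of $L$ has empty third derived set, so it is scattered. Hence $Z_0$ is Asplund and $Z_0^*=\ell_1(L)$; see [9]. We write $\delta_t$ for evaluation at $t$. The set $\{\delta_t:t\in L\}\cup\{0\}$ is weak\* compact, being a continuous image of that compactification.

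Compact subsets of $L$ are countable, so each element of $Z_0$ vanishes outside a countable set. The indicators of the points of $D$ belong to $Z_0$. Therefore both the cardinality and the density of $Z_0$ equal $\mathfrak c$.

The next lemma says that the columns behave like the spines of a sequential fan.

**Lemma 11**

(i) *For each $i\in\mathbb R$, $\delta_{(i,n)}\xrightarrow{w^*}0$ as $n\to\infty$.*

(ii) *If $d_k\in D$ and $\delta_{d_k}\xrightarrow{w^*}0$, then $(d_k)$ has a subsequence of the form $(i,l_k)$, with $i$ fixed and $l_k\to\infty$.*

*Proof* A compact subset of $L$ is covered by finitely many points of $D$ and finitely many sets $\{p_A\}\cup A$. It therefore meets each column in a finite set. This proves (i).

If the sequence in (ii) met infinitely many columns, its range would contain a transversal. By maximality, that transversal would have infinite intersection with some $A\in\mathcal A$. The indicator of $\{p_A\}\cup A$ belongs to $Z_0$ and would equal $1$ at infinitely many $d_k$, a contradiction. Hence one column contains infinitely many terms. No point is repeated infinitely often, since its indicator also belongs to $Z_0$. □

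The following theorem is the main result of the paper. By Lemma 9, its assumptions on the three sets are necessary.

**Theorem 12** *Let $E_0\subseteq E_1\subseteq E_2\subseteq Z_0$, where $E_2$ is closed and $E_0,E_1$ are otherwise arbitrary. There is a $\frac52$-Lipschitz function $g:Z_0\to\mathbb R$ such that $\Sigma_j(g)=E_j$ for $j=0,1,2$, and*

$$\operatorname{dist}\big(0,\operatorname{conv}\partial_Mg(z)\big)\ge\tfrac12\qquad\text{for every }z\notin E_1.\tag{5}$$

*Proof* Put $t_0=(0,1)$, $t_1=(1,1)$ and $R=\{(i,1):i\ne0\}\subseteq D$. Let $u\in Z_0$ be the indicator of $\{t_0\}$, and put $b=\delta_{t_0}$ and $K=B[b,1/2]$. If $E_2=\emptyset$, take $g=b$. We may thus assume that $E_2\ne\emptyset$.

For $\zeta\in\ell_1(L)$, let $m(\zeta)=\sum_{t\in L}\zeta(t)$. This is a linear functional of norm one, and

$$\langle\beta,u\rangle\ge\tfrac12,\qquad m(\beta)\ge\tfrac12\qquad(\beta\in K).\tag{6}$$

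Since $Z_0$ has cardinality $\mathfrak c$, there is an injection $\iota:Z_0\to\mathbb R\setminus\{0\}$. It assigns to every point of the space its own column. Set $v_e=0$ for $e\in E_0$, and $v_e=-\frac12\delta_{t_1}$ for $e\in E_1\setminus E_0$. Define

$$\begin{aligned}\Phi(z)={}&\{\delta_d+b/n:\ d\in R,\ n\in\mathbb N,\ \operatorname{dist}(z,E_2)<1/n\}\\&\cup\{v_e+\delta_{(\iota(e),n)}+b/n:\ e\in E_1,\ n\in\mathbb N,\ \|z-e\|<1/n\}.\end{aligned}$$

Corollary 7 applies with $M=5/2$ and gives a function $g$ satisfying (4). We establish three properties of $\overline\Phi$.

(a) *If $z\in E_1$, then $v_z\in\overline\Phi(z)$. If $z\in E_2$, then $\delta_d\in\overline\Phi(z)$ for all $d\in R$.*

To see this, keep $z$ fixed, let $n\to\infty$, and use Lemma 11(i).

(b) *Every $a\in\overline\Phi(z)$ satisfies $\langle a,u\rangle\ge\operatorname{dist}(z,E_2)$.*

An element of $\Phi(x)$ with index $n$ has value $1/n$ at $u$. This exceeds $\operatorname{dist}(x,E_2)$, because $E_1\subseteq E_2$. Now pass to the limit.

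(c) *If $a\in\overline\Phi(z)$ and $m(a)<1/2$, then $z\in E_1$ and $a=v_z$.*

Write $a$ as the weak\* limit of elements $w_k+\delta_{d_k}+b/n_k\in\Phi(z_k)$, in the form listed in the definition of $\Phi$, where $z_k\to z$. Passing to a subsequence, we may assume that

$$w_k=w\in\{0,-\tfrac12\delta_{t_1}\},\qquad 1/n_k\to\tau\ge0.$$

Then $\delta_{d_k}$ converges weak\* to some $\mu$, which is an evaluation or $0$. In the first case, $m(a)=m(w)+1+\tau\ge1/2$. Hence $\mu=0$.

By Lemma 11(ii), we may assume that $d_k=(i,l_k)$ with $1<l_k\to\infty$. These points are not in $R$, so the terms come from the second set in the definition of $\Phi$. Thus $n_k=l_k$, and all terms belong to the unique $e\in E_1$ with $\iota(e)=i$. Since $\|z_k-e\|<1/n_k\to0$, we get $z=e$, $\tau=0$ and $a=v_z$. This proves (c).

We can now compute the three sets.

*The set $\Sigma_0(g)$.* Evaluate the elements of (4) at $u$. By (6) and (b), $0\in\partial_Mg(z)$ if and only if $0\in\overline\Phi(z)$. By (a) and (c), this holds exactly when $z\in E_0$.

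*The set $\Sigma_1(g)$.* It contains $E_0$. If $z\in E_1\setminus E_0$, then $v_z,\delta_{t_1}\in\partial_Mg(z)$ by (a), and $\frac23v_z+\frac13\delta_{t_1}=0$. If $z\notin E_1$, then (4), (6) and (c) give $m\ge1/2$ on $\operatorname{conv}\partial_Mg(z)$. This proves both (5) and $\Sigma_1(g)=E_1$.

*The set $\Sigma_2(g)$.* Let $z\in E_2$ and $x\in Z_0$. Since $R$ is uncountable, $x(d)=0$ for some $d\in R$. By (a), $\delta_d\in\partial_Mg(z)$, so $x\notin G_z^M$. Thus $G_z^M=\emptyset$. If $z\notin E_2$, then $\operatorname{dist}(z,E_2)>0$, and (4), (6) and (b) give $-u\in G_z^M$. By Lemma 9, $\Sigma_2(g)=E_2$. □

*Remark 1* With $E_1=\emptyset$ and $E_2=Z_0$, the uniform estimate (5) holds everywhere while (CMCQ) fails everywhere. So strengthening (LIMCQ) by a norm closure does not replace the assumption of [1, Theorem 9(v)].

*Remark 2* The varying right-hand side in $(P_z)$ is not the source of the irregularity. The functions in Theorems 10 and 12 vanish on the hyperplane $\ker b$, which does not depend on the sets $E_j$. If $E_2\subseteq\ker b$, then for the single constraint $g(x)\le0$, the feasible points where (LIMCQ) and (CMCQ) fail are exactly $E_1$ and $E_2$, respectively.

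*Remark 3* The proof of [1, Theorem 9(iix)] uses the assertion that, in an Asplund space, $z_k\to z$, $\zeta_k\in\partial_Mg(z_k)$ and $\zeta_k\xrightarrow{w^*}\zeta$ imply $\zeta\in\partial_Mg(z)$. Theorem 12 with $E_0$ not closed refutes this, even for $\zeta_k=0$. The statement of that part of [1] remains correct. Its proof has $\lim_k\langle\zeta_k,d\rangle\le0$ and needs only some $\zeta\in\partial_Mg(z)$ with $\langle\zeta,d\rangle\le0$, which Lemma 3 supplies.

The same construction prescribes whole sections of the subdifferential.

**Theorem 13** *Let $X$ be an Asplund space of density at most $\mathfrak c$, and let $Z=X\times Z_0$. For every bounded multifunction $T:Z\rightrightarrows X^*$ there is a Lipschitz function $g$ on $Z$ such that*

$$\{x^*\in X^*:(x^*,0)\in\partial_Mg(z)\}=T(z)\qquad\text{for every }z\in Z.$$

*Proof* The space $Z$ is Asplund. By Theorem 1(i), $Z\times X^*$ has cardinality at most $\mathfrak c^{\aleph_0}=\mathfrak c$. Choose an injection $\iota:\operatorname{gph}T\to\mathbb R$ and put

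$$\Phi(z)=\{(x^*,\delta_{(\iota(z,x^*),n)}):\ x^*\in T(z),\ n\in\mathbb N\}.$$

By Lemma 11(i), $T(z)\times\{0\}\subseteq\overline\Phi(z)$.

Conversely, let $z_k\to z$, and let $(x_k^*,\delta_{d_k})\in\Phi(z_k)$ converge weak\* to $(x^*,0)$. By Lemma 11(ii) and the injectivity of $\iota$, the pair $(z_k,x_k^*)\in\operatorname{gph}T$ is constant along a subsequence. Its constant value must be $(z,x^*)$, so $x^*\in T(z)$.

Apply Theorem 8 with any nonzero $u\in\{0\}\times Z_0$. The corresponding hyperplane $H$ contains $X^*\times\{0\}$, and the result follows. □

For $X=\mathbb R$, the set $\partial_Mg(z)$ can thus meet a line in a set that is not Lebesgue measurable. It is then not norm Borel, although all its images $\{\langle\zeta,d\rangle:\zeta\in\partial_Mg(z)\}$, $d\in Z$, are compact by Lemma 3.

Our last result is an alternative that holds in every Asplund space.

**Theorem 14** *Exactly one of the following statements holds:*

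(i) *the sets $\Sigma_0(g)$, with $g$ Lipschitz on $Z$, are precisely the closed subsets of $Z$;*

(ii) *every $F_\sigma$ subset of $Z$ equals $\Sigma_0(g)$ for some Lipschitz $g$.*

*Proof* The statements exclude each other, because $Z\setminus\{0\}$ is $F_\sigma$ and not closed. Every closed set $E$ occurs, by Theorem 8 applied to the multifunction with graph $E\times\{0\}$.

Suppose that (i) fails. Then there are a Lipschitz function $f$ and points $z_k\in\Sigma_0(f)$ converging to some $z\notin\Sigma_0(f)$. Choose $x_{k,n}\in B(z_k,1/k)$ and $\xi_{k,n}\in\widehat\partial f(x_{k,n})$ such that $\xi_{k,n}\xrightarrow{w^*}0$ as $n\to\infty$, for each $k$. Since $z\notin\Sigma_0(f)$, no sequence $(\xi_{k_j,n_j})$ with $k_j\to\infty$ is weak\* null.

Given closed sets $F_k$, put $\Phi(x)=\{\xi_{k,n}:k,n\in\mathbb N,\ x\in F_k\}$. Every weak\* null sequence $(\xi_{k_j,n_j})$ has a subsequence with constant $k_j$. Hence $0\in\overline\Phi(x)$ if and only if $x\in\bigcup_kF_k$. Theorem 8 now gives (ii). □

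Finally, $Z_0$ is well behaved in other respects. A column is closed and open in $L$, so $Z_0$ contains a complemented copy of $c_0$. It is therefore isomorphic to the space of continuous functions on the one-point compactification of $L$. By the results on scattered compacta of finite height in [9], it has an equivalent $C^\infty$-smooth norm and is Lipschitz isomorphic to the WCG Asplund space $c_0(\mathfrak c)$. Thus the restrictions in Theorem 10 neither follow from smoothness of the space nor pass to Lipschitz isomorphic spaces.
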